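\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm,enumitem}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eK}{\mathbf{K}}
\newcommand{\eE}{\mathbf{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\Lin}{\textup{Lin}}
\newcommand{\Del}{\textup{Delsarte}}
\newcommand{\DelLin}{\textup{Delsarte}_{\Lin}}
\newcommand{\DelPar}{\textup{Delsarte}^{+}_{\Lin}}
\newcommand{\DelObj}{\textup{Delsarte}^{\circ}_{\Lin}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Linear Programming Hierarchies for Linear Codes:\\
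Dual Solutions Beyond Delsarte's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear programming hierarchies for binary linear codes were introduced in
the hope of improving on Delsarte's LP. Asymptotically, the dual solutions
found so far at best match it. We prove that there are dual solutions which
are exponentially better than the \emph{optimum} of Delsarte's LP, whose rate
was recently determined by Salmon. In the hierarchy with the partial Fourier
constraints of Loyfer and Linial, this happens at every level $\ell\ge2$, for
every relative distance $0.091\le\delta\le0.28$. Without these constraints,
it happens for every $0<\delta<1/2$ at all levels $\ell\ge\ve n$, where $n$ is
the length and $\ve>0$ is any constant. The solutions are obtained through LP
duality, and the gain in the exponent is not explicit.
\end{abstract}

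\section{Introduction}

Let $A_{\Lin}(n,d)$ be the largest size of a binary linear code of length $n$
and distance $d$. The \emph{rate vs.\ distance problem} for linear codes asks
for
\[
 \mathcal{R}_{\Lin}(\delta)\coloneqq\limsup_{n\to\infty}\frac1n
 \log_2A_{\Lin}(n,\lceil\delta n\rceil),\qquad 0<\delta<1/2 .
\]
The Gilbert--Varshamov bound \cite{gilbert,varshamov} gives
$\mathcal R_{\Lin}(\delta)\ge1-H(\delta)$, with $H$ the binary entropy. Upper
bounds have come from Delsarte's linear program \cite{delsarte}. For almost
fifty years the record was held by the two bounds of McEliece, Rodemich, Rumsey
and Welch \cite{mrrw}, the first of which is
$H(1/2-\sqrt{\delta(1-\delta)})$. They were improved in 2026
\cite{openai,ag,gjl}, and Salmon \cite{salmon1,salmon2} then found the exact
exponent $\J(\delta)$ of Delsarte's LP. Further progress therefore requires
more than this program.

For linear codes there are natural candidates. Coregliano, Jeronimo and Jones
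\cite{cjj} defined a hierarchy of LPs whose $\ell$-th level bounds
$A_{\Lin}(n,d)^\ell$, and which is exact at level $n$ \cite{cjj2}. Loyfer and
Linial \cite{ll1} gave a stronger hierarchy, which also constrains
\emph{partial} Fourier transforms, and proposed a second objective function
which bounds $A_{\Lin}(n,d)$ itself.

The first dual solutions are due to Loyfer and Linial \cite{ll2}. These attain
the first MRRW bound for $\ell\le\log n-\log\log n$. For the second objective,
the same paper matches any solution of Delsarte's LP at every level. Coregliano,
Jeronimo, Jones, Linial and Loyfer \cite{cjjll} later showed how to lift any
dual solution of Delsarte's LP to every level of both hierarchies. Combined with
\cite{salmon2}, this gives dual solutions of rate $\J(\delta)$ at every level,
which is the best we know of in the literature. The question that motivates
\cite{ll2,cjjll} is whether the hierarchies give a smaller exponent than their
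first level well before they become exact. We show that they do.

\subsection{Our Contribution}

We say that a program \emph{beats Delsarte's LP} at $\delta$ if, for some
$\gamma>0$ and all large $n$, it has a dual solution which certifies
$A_{\Lin}(n,\lceil\delta n\rceil)\le2^{(\J(\delta)-\gamma)n}$.

\begin{enumerate}
\item The hierarchy of \cite{ll1}, with partial Fourier constraints, beats
Delsarte's LP \emph{already at its second level}, and at all higher ones, for
\[
 0.0908\ldots=\tfrac14-\tfrac1{2\pi}<\delta\le0.28
\]
(theorem \ref{thm:two}). This covers rates from roughly $0.3$ to $0.7$.

\item The hierarchy of \cite{cjj}, which is the one studied in \cite{ll2},
beats Delsarte's LP at \emph{every} $0<\delta<1/2$, at all levels
$\ell\ge\ve n$, however small the constant $\ve>0$ is
(theorem \ref{thm:linear}). In particular it certifies
$\mathcal R_{\Lin}(\delta)<\J(\delta)$.

\item With the second objective function, and for $\delta\le1/2-1/\pi$, this
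last hierarchy still beats Delsarte's LP when $\ell\ge\ve n$. It never does so
when $\ell=o(n)$ (theorem \ref{thm:objective}).
\end{enumerate}

We bound the primal programs and obtain the dual solutions from strong duality.
We do not write them in closed form, and we do not estimate $\gamma$.

The main tool concerns Delsarte's LP alone. We show that the weight
distribution of every nearly optimal solution, or that of its Fourier
transform, \emph{oscillates} at a whole interval of frequencies. The higher
levels are then used to rule out these oscillations. We rely on Salmon's work
for the value of $\J$ and for kernels which attain it. The obstacle problem in
section \ref{sec:structure} and its solution by elliptic integrals are also his.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} defines the programs and quotes what we need from
\cite{salmon1,salmon2}. Section \ref{sec:structure} describes the nearly optimal
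solutions of Delsarte's LP. The two hierarchies are treated in section
\ref{sec:dual}, and the second objective in section \ref{sec:objective}. Section
\ref{sec:discussion} lists some open questions. All proofs are in appendix
\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for the Hamming weight and $\chi_y(x)=(-1)^{\langle x,y\rangle}$.
The Fourier transform of $f:\cube n\to\C$ is used in two normalizations,
\[
 \wt f(y)\coloneqq\sum_xf(x)\chi_y(x),\qquad \widehat f\coloneqq2^{-n}\wt f .
\]
A function is \emph{radial} if it depends only on $|x|$. A function $g$ on
$\mathbb F_2$ is written as the pair $(g(0),g(1))$.

Throughout, $\delta\in(0,1/2)$ is fixed, $d=\lceil\delta n\rceil$, and $n$ tends
to infinity along some infinite set of integers. Dependence on $n$ is usually
suppressed. We write $a\lesssim b$ for $a\le e^{o(n)}b$. Such estimates are
uniform in indices, in feasible solutions, and in complex variables that range
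over a compact set.

\subsection{Overview of LP Hierarchies}

The \emph{Delsarte cone} is
\[
 \D\coloneqq\{f:\cube n\to\R\ :\ f\ge0,\ \wt f\ge0,\
 f(x)=0\text{ if }0<|x|<d\},
\]
and $\Del(n,d)$ is the maximum of $\sum_xf(x)$ over $f\in\D$ with $f(0)=1$. We
use the same symbol for a program and for its optimum.

A matrix $X\in\cube{\ell\times n}$, with rows $x_1,\dots,x_\ell$, is
\emph{forbidden} if its row span contains a nonzero word of weight less than $d$.
The program $\DelLin(n,d,\ell)$ of \cite{cjj} is
\begin{align*}
 &\text{maximize} &&\textstyle\sum_XF(X)\\
 &\text{subject to} &&F(0)=1,\quad F\ge0,\quad\wt F\ge0,\quad
 F(X)=0\ \text{ if $X$ is forbidden.}
\end{align*}
For $S\subset[\ell]$ let $\mathcal F_S$ be the Fourier transform in the rows
indexed by $S$. The program of \cite{ll1}, which we denote by
$\DelPar(n,d,\ell)$, has the further constraints
\[
 F(TX)=F(X)\ \text{ for all }T\in\mathrm{GL}_\ell(\mathbb F_2),\qquad
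 \mathcal F_SF\ge0\ \text{ for all }S\subset[\ell].
\]
Both optima are at least $A_{\Lin}(n,d)^\ell$.

A \emph{dual solution} is a function $g$ which is non-positive on the nonzero
matrices that are not forbidden, and satisfies the following. For $\DelLin$,
the transform of $g-1$ is non-negative. For $\DelPar$, the function $g-1$ is a
sum of functions $X\mapsto h(TX)$, each with $T$ invertible and
$\mathcal F_Sh\ge0$ for some $S$. The \emph{value} of $g$ is $g(0)$. By LP
duality the least value equals the primal optimum; see \cite{cjjll}.

\subsection{The Optimum of Delsarte's LP}

For $0<\kappa<1$ let $\kappa'=\sqrt{1-\kappa^2}$. Let $\eK,\eE$ be the complete
elliptic integrals of modulus $\kappa$, and $\eK',\eE'$ those of modulus
$\kappa'$. Put
\[
 \delta_+(\kappa)=\frac12-\frac{\eE}\pi,\qquad
 \delta_-(\kappa)=\frac12-\frac{\eE-\kappa'^2\eK}{\pi\kappa},\qquad
 B(\kappa)=\frac{\ln\kappa}4+\frac{\kappa'^2\eK\eK'}{2\pi}.
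\]
The branches $\delta_+$ and $\delta_-$ cover $(0,\delta_\pi)$ and
$(\delta_\pi,1/2)$, where $\delta_\pi\coloneqq1/2-1/\pi$. They meet at
$\kappa=1$, which we include by continuity. Define
$\J(\delta_\pm(\kappa))\coloneqq1/2\pm B(\kappa)/\ln2$.

\begin{fact}[{\cite[Theorem 1.1]{salmon2}}]\label{fact:rate}
$\Del(n,d)=2^{\J(\delta)n+o(n)}$.
\end{fact}

From now on $\kappa\in(0,1]$ is the parameter of $\delta$, and
\[
 R=\J(\delta),\qquad c=(1-R)\ln2,\qquad\wt c=R\ln2,\qquad
 \theta_*=\arcsin\kappa .
\]
The derivative formulas for $\eK,\eE$ and Legendre's relation give
\begin{equation}\label{eq:derivatives}
 \frac{dB}{d\kappa}=-\frac{(\eK-\eE)\eK'}{\pi\kappa},\qquad
 \J'(\delta_+)=-\frac{\eK'}{\ln2},\qquad
 \J'(\delta_-)=-\frac{\kappa\eK'}{\ln2}.
\end{equation}
Since $\eK'$ decreases with $\kappa$ and $\kappa\eK'$ increases, $\J$ is convex.
It decreases strictly from $1$ to $0$, with $\J(\delta_\pi)=1/2$ and
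$\J'(\delta_\pi)=-\pi/(2\ln2)$.

We also need the form of the certificates behind fact \ref{fact:rate}.

\begin{fact}[\cite{salmon1,salmon2}]\label{fact:kernel}
For every $t=\delta n+o(n)$ there is a radial $Q:\cube n\to\R$ such that
$Q\ge0$, the transforms of $Q$ and of $(t-|x|)Q(x)$ are non-negative,
$\sum_xQ(x)=1$, and $Q(0)\lesssim e^{-cn}$.
\end{fact}

Up to scaling, $Q$ is the kernel $Q_\rho$ in the proof of
\cite[Theorem 2.11]{salmon1}. Equations (2.34)--(2.35) there give the sign
conditions, and the end of that proof bounds $Q(0)/\widehat Q(0)$. By
\cite[Theorem 2.20]{salmon1} and \cite[Remark 1.2]{salmon2}, for
$\delta'<\delta$, $\eta>0$ and large $n$ there are such kernels with
$t=\delta'n$ and $Q(0)/\widehat Q(0)\le2^{(\J(\delta')+\eta)n}$. Increasing $t$
preserves the sign conditions, so we may let $\delta'\to\delta$ and $\eta\to0$
slowly.

\section{Nearly Optimal Solutions to Delsarte's LP}\label{sec:structure}

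The MacWilliams transform acts on weight enumerators through the involution
\[
 w=\frac{1-z}{1+z},
\]
and $z,w$ are always related in this way. The involution preserves the half-disc
$\Omega=\{|z|<1,\ \re z>0\}$. Let $\Omega_+=\Omega\cap\{\im z>0\}$. The function
$u$ below solves the obstacle problem of \cite{salmon2}, written in another
coordinate. We derive the properties that we need directly.

\begin{proposition}\label{prop:potential}
There are continuous $u,\wt u:\C\to\R$ with $\wt u(w)=u(z)-\ln|1+z|+c$ and the
following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u(z)=u(\bar z)=u(-z)=u(1/z)+\ln|z|$.
\item On $\Omega$ we have $u=\re U$, with $U$ holomorphic and real on $(0,1)$.
The function $p(z)\coloneqq zU'(z)$ increases strictly from $0$ to $\delta$ on
$[0,1]$. Also, $u(z)<u(|z|)$ if $|z|<1$ and $z\notin\R$.
\item $U$ continues analytically across an open arc of the unit circle which
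contains $1$. On this arc $u=0$, and $p$ is real and less than $1/2$.
\end{enumerate}
Items \textup{(a)--(c)} hold also for $\wt u$, with functions $\wt U,\wt p$ and a
number $\wt\delta\in(0,1/2)$. Moreover,
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item If $\delta\ge\delta_\pi$, the arc for $u$ can be taken to be
$\{e^{i\theta}:|\theta|<\theta_*\}$, and $p(e^{i\theta})\to1/2$ as
$\theta\uparrow\theta_*$. If $\delta\le\delta_\pi$, the same holds for $\wt u$
and $\wt p$.
\item If $v$ is subharmonic on $\C$ and is bounded above both by
$\ln\max(1,|z|)$ and by $\ln\max(|1+z|,|1-z|)-c$, then $v\le u$.
\end{enumerate}
\end{proposition}

For $0\le k\le n$ and $f:\cube n\to\C$ define
\begin{align*}
 \lambda_k&=\inf_{r>0}e^{nu(r)}r^{-k},&
 \varphi_k&=e^{cn}\,\E_{|x|=k}f(x),&
 W_f(\xi)&=\sum_k\binom nk\varphi_k\xi^k=e^{cn}\sum_xf(x)\xi^{|x|},\\
 \wt\lambda_k&=\inf_{r>0}e^{n\wt u(r)}r^{-k},&
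 \wt\varphi_k&=\E_{|y|=k}\wt f(y),&
 \wt W_f(\xi)&=\sum_k\binom nk\wt\varphi_k\xi^k=\sum_y\wt f(y)\xi^{|y|}.
\end{align*}
The scaling is such that a random linear code of rate $R$ has
$\varphi_k,\wt\varphi_k\approx1$ in expectation, for $k\ge1$.

By (a) and (b), $s\mapsto u(e^s)$ is convex. Thus $\lambda_k=e^{-nI(k/n)}$, where
its Legendre transform $I$ is convex and continuous on $[0,1]$, symmetric about
$1/2$, and zero exactly on $[\delta,1-\delta]$. In particular $\lambda_k$ is
log-concave in $k$, and $\lambda_k=1$ for $d\le k\le n-d$. The same applies to
$\wt\lambda_k$ with $\wt\delta$ in place of $\delta$.

The next two propositions hold for every $f\in\D$.

\begin{proposition}\label{prop:envelope}
Let $f\in\D$.
\begin{enumerate}
\item $\varphi_k\lesssim f(0)/\lambda_k$ and
$\wt\varphi_k\lesssim f(0)/\wt\lambda_k$ for all $k$.
\item For every $\delta'\in(\delta,1/2)$ there is $\gamma>0$ such that for large $n$,
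\[
 2^{-Rn}\sum_xf(x)\le e^{-\gamma n}f(0)+n\sum_{d\le k\le\delta'n}\varphi_k .
\]
\end{enumerate}
\end{proposition}

For $g:\mathbb F_2\to\C$ put
$N_R(g)\coloneqq\max\{\|\widehat g\|_1,\,2^R\|\widehat g\|_\infty\}$. If
$g=(g_0,g_1)$ is non-negative, then $N_R(g)=\max\{g_0,\,g_1,\,2^{R-1}(g_0+g_1)\}$.

\begin{proposition}\label{prop:product}
Split $[n]$ into one or two blocks of sizes $n_j=\Theta(n)$. Fix
$\delta_j\in(0,1/2)$ with $\sum_j\delta_jn_j=\delta n+o(n)$, and let
$R_i=\J(\delta_j)$ for $i$ in block $j$. Then for all $f\in\D$ and
$g_1,\dots,g_n:\mathbb F_2\to\C$,
\[
 \Big|\sum_xf(x)\prod_ig_i(x_i)\Big|\lesssim f(0)\prod_iN_{R_i}(g_i).
\]
\end{proposition}

Taking one block, and $g_i=(1,r)$ or $g_i=(1+r,1-r)$, we get
\begin{equation}\label{eq:W}
 W_f(r),\ \wt W_f(r)\lesssim(1+r)^nf(0)\qquad\text{for }f\in\D,\quad
 r_0\le r\le1,
\end{equation}
where $r_0\coloneqq\max(2^R,2^{1-R})-1<1$.

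Call a sequence of functions $f:\cube n\to\C$ \emph{critical} if
\begin{enumerate}[label=(\roman*)]
\item $f(x)=0$ for $0<|x|<d$;
\item $|\varphi_k|\lesssim1/\lambda_k$ and
$|\wt\varphi_k|\lesssim1/\wt\lambda_k$ for all $k$;
\item $|\varphi_k|\gtrsim1$ for some $k=\delta n+o(n)$.
\end{enumerate}
If $f\in\D$, $f(0)\lesssim1$ and $\sum f\gtrsim2^{Rn}$, then $f$ is critical.
This follows from proposition \ref{prop:envelope} on letting $\delta'\to\delta$
slowly. The definition asks for no positivity, and this will allow us to apply
the next proposition twice in a row. It says that the size allowed by
\eqref{eq:W} is attained at points away from the real axis.

\begin{proposition}\label{prop:oscillation}
Let $\delta\ge\delta_\pi$. For all $\theta<\theta_*$ close enough to $\theta_*$
there is $\rho=\rho(\theta)<1$, with $\rho\to1$ as $\theta\uparrow\theta_*$, such
that the following holds. If $f$ is critical, then along a subsequence there are
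$\xi\to\rho e^{i\theta}$ with
\[
 |W_f(\xi)|\gtrsim(1+\rho)^n .
\]
If $\delta\le\delta_\pi$, the same statement holds with $\wt W_f$ in place of $W_f$.
\end{proposition}

The proof attaches to $f$ a function on $\Omega_+$ which is holomorphic up to
exponentially small errors, and has size at most $e^{-nu}$. The jump of
$\varphi_k$ at $k\approx d$ forces this size to be attained, and by the maximum
principle it is then attained everywhere. Near $e^{i\theta}$ this is only
possible if $\varphi_k$ oscillates with frequency $\theta$ around
$k=p(e^{i\theta})n$.

\section{Dual Solutions to the LP Hierarchies}\label{sec:dual}

\subsection{The Second Level -- $\DelPar(n,d,\ell)$}

Suppose that the second level does not improve on the first. Then the
oscillation occurs in both rows at once.

\begin{proposition}\label{prop:tworows}
Let $F$ be feasible for $\DelPar(n,d,2)$, with $\sum F\gtrsim2^{2Rn}$. Let
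$\theta<\theta_*$ be close enough to $\theta_*$. Then along a subsequence there
are $\xi_1,\xi_2\to\rho(\theta)e^{i\theta}$ such that
\begin{align}
 \Big|\sum_{x_1,x_2}F(x_1,x_2)\,\xi_1^{|x_1|}\xi_2^{|x_2|}\Big|
 &\gtrsim\big(2^{R-1}(1+\rho)\big)^{2n}&&\text{if }\delta\ge\delta_\pi,
 \label{eq:primalosc}\\
 \Big|\sum_{y_1,y_2}\wt F(y_1,y_2)\,\xi_1^{|y_1|}\xi_2^{|y_2|}\Big|
 &\gtrsim(1+\rho)^{2n}&&\text{if }\delta<\delta_\pi .
 \label{eq:dualosc}
\end{align}
\end{proposition}

Linearity lets us compute these sums in another order. Fix $a=x_1+x_2$. The
function $x\mapsto F(x,x+a)$ equals $F(\cdot,a)$, so it lies in $\D$. Also,
\begin{equation}\label{eq:change}
 \xi_1^{|x|}\xi_2^{|x+a|}=\prod_ig_i(x_i),\qquad
 g_i=\begin{cases}(1,\ \xi_1\xi_2)&a_i=0,\\(\xi_2,\ \xi_1)&a_i=1.\end{cases}
\end{equation}
Thus the frequency doubles on about half of the coordinates and vanishes on the
rest. In the following range, proposition \ref{prop:product} shows that such a
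sum must cancel.

\begin{theorem}\label{thm:two}
Let $\frac14-\frac1{2\pi}<\delta\le0.28$. There is $\gamma=\gamma(\delta)>0$ such
that for all large $n$ and every $\ell\ge2$, the program $\DelPar(n,d,\ell)$ has
a dual solution $g$ with
\[
 value(g)^{1/\ell}\le2^{(\J(\delta)-\gamma)n}.
\]
\end{theorem}

\subsection{Every Distance -- $\DelLin(n,d,\ell)$}

A symmetric solution at level $\ell$ defines a random linear code, namely the row
span of a random matrix. Averages over one row agree with averages over this code
up to a term of weight $2^{-\ell}$. For a true code we can double the frequency
many times, by repeated differencing in the manner of Weyl and of Gowers
\cite{gowers}. For a subspace $V\subset\cube n$ and $0<t<1$ let
\[
 Z_t(V)\coloneqq\sum_{y\in V^\perp}t^{|y|}
 =\E_{x\in V}(1+t)^{n-|x|}(1-t)^{|x|}.
\]

\begin{proposition}\label{prop:smooth}
For every $0<t<1$ there are an integer $q\ge1$ and $\rho_0<1$ with the following
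property. If $\rho_0<\rho<1$ and $2^{q-1}\theta\notin\pi\mathbb Z$, then there is
$\gamma>0$ such that
\[
 \big|\E_{x\in V}\,\xi^{|x|}\big|\le
 e^{-\gamma n}\Big(\frac{1+|\xi|}2\Big)^nZ_t(V)
\]
for all $\xi$ in a neighborhood of $\rho e^{i\theta}$, all $n$, and all subspaces
$V\subset\cube n$.
\end{proposition}

It matters that $Z_t(V)$ appears to the first power, since the LP controls only
its expectation.

\begin{theorem}\label{thm:linear}
Let $0<\delta<1/2$ and $\ve>0$. There is $\gamma=\gamma(\delta,\ve)>0$ such that
for all large $n$ and every $\ell\ge\ve n$, the program $\DelLin(n,d,\ell)$ has a
dual solution $g$ with
\[
 value(g)^{1/\ell}\le2^{(\J(\delta)-\gamma)n}.
\]
\end{theorem}

\section{The Linear-Valued Objective}\label{sec:objective}

Following \cite{ll2}, let $\DelObj(n,d,\ell)$ be the program with the constraints
of $\DelLin(n,d,\ell)$ and the objective
\[
 \frac1{2^\ell-1}\sum_{0\ne v\in\cube\ell}\ \sum_{x\in\cube n}F(vx^\top).
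\]
Its optimum bounds $A_{\Lin}(n,d)$, and the dual solutions of \cite{ll2} show
that it is at most $\Del(n,d)$. These solutions are optimal up to a factor
$2^\ell$. For $\delta\le\delta_\pi$ they can be improved as soon as this factor
is exponential in $n$.

\begin{theorem}\label{thm:objective}\hfill
\begin{enumerate}
\item $\DelObj(n,d,\ell)\ge2^{-\ell}\,\Del(n,d)$ for all $n,d,\ell$.
\item Let $0<\delta\le\delta_\pi$ and $\ve>0$. There is $\gamma>0$ such that
$\DelObj(n,d,\ell)\le2^{(\J(\delta)-\gamma)n}$ for all large $n$ and every
$\ell\ge\ve n$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

Our proofs use compactness, and give no value for $\gamma$. It would be useful
to have explicit second-level solutions and a numerical bound.

The endpoints in theorem \ref{thm:two} were chosen to keep the verification
short. We do not know whether a bounded level suffices for every $\delta$. The
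second level doubles the frequency once, whereas proposition \ref{prop:smooth}
doubles it repeatedly using H\"older's inequality, for which we have no
substitute at a bounded level.

The partial Fourier constraints are used in theorem \ref{thm:two} to place the
slices of $F$ in the Delsarte cone. We leave open whether $\DelLin(n,d,\ell)$,
which lacks them, beats Delsarte's LP for some $\ell=o(n)$.

\appendix
\section{Proofs}\label{sec:proofs}

We use standard facts on subharmonic functions, for which see \cite{ransford}.

\begin{proof}[Proof of proposition \ref{prop:potential}]
The statement is unchanged when $(z,u,c,\delta)$ and
$(w,\wt u,\wt c,\wt\delta)$ are exchanged. For (e), note that replacing $v$ by
$v-\ln|1+z|+c$ exchanges the two upper bounds. As
$\J(\delta_+)+\J(\delta_-)=1$, it suffices to treat $\delta=\delta_+(\kappa)$ and
to show that $\wt\delta=\delta_-(\kappa)$.

The variable $\zeta=(1-z^2)/(1+z^2)$ maps $\Omega$ onto the right half-plane slit
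along $[1,\infty)$, and $\Omega_+$ onto the fourth quadrant. Define
\[
 A(\zeta)=\int_0^\zeta
 \frac{\eE-\kappa'^2\eK\,t^2}{\sqrt{(1-t^2)(1-\kappa'^2t^2)}}\,dt,\qquad
 p(z)=\frac12-\frac{A(\zeta)}{\pi\zeta},\qquad
 U(z)=\int_1^zp(t)\frac{dt}t .
\]
For $\kappa=1$ read $A=\arcsin\zeta$ and $1/\kappa'=\infty$. Legendre's relation
says that $A(1)=\pi/2$, so $p(z)=O(z)$ at $0$. Put
$\wt U(w)=U(z)-\ln(1+z)+c$. Differentiation gives
\[
 \wt p(w)=\frac12-\frac{\pi/2-A(\zeta)}{\pi\wt\zeta},\qquad
 \wt\zeta=\frac{1-w^2}{1+w^2}=\sqrt{1-\zeta^2}.
\]
Both $p$ and $\wt p$ are continuous on $\overline\Omega$, with
$p(0)=\wt p(0)=0$, $p(1)=\delta_+$ and $\wt p(1)=\delta_-$. Let $u=\re U$ on
$\overline\Omega$ and extend it to $\C$ by (a). Then $\wt u$ satisfies (a) as
well, because $z\mapsto-z$ and $z\mapsto1/z$ correspond to $w\mapsto1/w$ and
$w\mapsto-w$.

On the boundary of the first quadrant of the $\zeta$-plane, $A$ behaves as follows.
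\begin{itemize}
\item On $[0,1]$ it is real. On the positive imaginary axis, $A/i>0$.
\item On $(1,1/\kappa')$ we have $\re A=\pi/2$ and $\im A>0$. Indeed, for
$\kappa<1$ the derivative of $\im A$ changes sign once, from plus to minus, and
its integral over the interval is $\eE\eK-\eK\eE=0$. For $\kappa=1$,
$\im A=\operatorname{arcosh}\zeta$.
\item On $[1/\kappa',\infty)$ it is real and increases from $\pi/2$.
\end{itemize}
For $\zeta>1$ on this boundary, $\wt\zeta=-i\sqrt{\zeta^2-1}$. It follows that
$\im p$ and $\im\wt p$ are non-negative on $\partial\Omega_+$ and not identically
zero there. So they are positive in $\Omega_+$. Hence $p$ and $\wt p$ increase
strictly on $(0,1)$, and $\partial_\theta u(re^{i\theta})=-\im p<0$ in
$\Omega_+$, and likewise for $\wt u$. This proves (b).

Next we show that $u(0)=-c$. At $\kappa=0$ we have $A=\pi\zeta/2$. Differentiating
both sides in $\zeta$ verifies
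\[
 \partial_\kappa A=-\frac{\eK-\eE}\kappa\,\zeta
 \sqrt{\frac{1-\zeta^2}{1-\kappa'^2\zeta^2}} .
\]
Therefore, by Tonelli's theorem and \eqref{eq:derivatives},
\[
 -u(0)=\int_0^1\Big(\frac12-\frac A{\pi\zeta}\Big)\frac{d\zeta}{1-\zeta^2}
 =\int_0^\kappa\frac{(\eK-\eE)\eK'}{\pi\kappa}\,d\kappa
 =\frac{\ln2}2-B(\kappa)=c .
\]
Thus $u(1)=\wt u(1)=0$.

On the arc $z=e^{i\theta}$, $|\theta|<\pi/2$, the variable $\zeta$ is imaginary,
so $p$ is real and less than $1/2$. On the arc $w=e^{i\theta}$,
$0<\theta<\theta_*$, we have $\zeta=1/\cos\theta\in(1,1/\kappa')$ and
$\wt p=1/2-\im A/(\pi\tan\theta)$. This is real, less than $1/2$, and tends to
$1/2$ at $\theta_*$. So $u$ and $\wt u$ vanish on their arcs, and Schwarz
reflection gives (c) and (d).

Finally, $u=0$ on the unit circle, and $u=\ln|1+z|-c$ on the segment
$\{iy:|y|\le\tan(\theta_*/2)\}$. On the rest of the vertical diameter $p$ is
real, so the normal derivative of $u$ vanishes there. Hence $u$ is harmonic in the
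unit disc off the segment, and the maximum principle gives $v\le u$ in the disc.
For $|z|>1$, apply this to $v(1/z)+\ln|z|$.
\end{proof}

A polynomial $G=\sum_kG_kz^k$ of degree at most $n$ is the enumerator
$\sum_xg(x)z^{|x|}$ of a unique radial $g$. Put
\[
 \wt G(w)\coloneqq e^{-\wt cn}\sum_y\wt g(y)w^{|y|}=e^{cn}(1+z)^{-n}G(z).
\]
Call $G$ \emph{admissible} if $|G|\lesssim e^{nu}$ uniformly on $\C$, or
equivalently $|\wt G|\lesssim e^{n\wt u}$. By Cauchy's estimate, admissible
polynomials satisfy
\begin{equation}\label{eq:coeff}
 |G_k|\lesssim\lambda_k,\qquad|\wt G_k|\lesssim\wt\lambda_k .
\end{equation}
By proposition \ref{prop:potential}(e), $G$ is admissible whenever
$\sum|G_k|\lesssim1$ and $\sum|\wt G_k|\lesssim1$. Let $\nu$ be the radial
probability distribution on $\cube n$ with uniformly distributed weight, and let
$g^\nu(x)=\E_{x'\sim\nu}\,g(x+x')$.

\begin{lemma}\label{lem:extremal}\hfill
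\begin{enumerate}
\item For every sequence $z_n$ in a compact subset of $\C\setminus\{0\}$ there is
an admissible $G$ with $|G(z_n)|\gtrsim e^{nu(z_n)}$.
\item If $Q$ is as in fact \ref{fact:kernel}, then
$\sum_{|x|=k}Q^\nu(x)\gtrsim\lambda_k$ and
$e^{-\wt cn}\sum_{|y|=k}(\wt Q)^\nu(y)\gtrsim\wt\lambda_k$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the enumerator of $Q$. Both $G$ and $\wt G$ have non-negative
coefficients, with sums $1$ and $e^{cn}Q(0)\lesssim1$. So $G$ is admissible. We
claim that $\frac1n\ln|G|\to u$ in $L^1_{\rm loc}(\Omega)$.

The transform of $(t-|x|)Q$ is non-negative at $0$, so $\sum kG_k\le t$. By
Jensen's inequality, $G(r)\ge r^t$ for $0<r<1$. By
\cite[Theorem 4.1.9]{hormander}, every subsequence of $\frac1n\ln|G|$ has a
further subsequence which converges in $L^1_{\rm loc}$ to a subharmonic $v$, with
$v$ at least the pointwise upper limit. Thus $v\le u$, while
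$v(r)\ge\delta\ln r=u(r)-o(1-r)$ as $r\uparrow1$. Hopf's lemma for the
subharmonic function $v-u$ on $\Omega$, at the boundary point $1$, gives $v=u$ on
$\Omega$. This proves the claim.

1. The maps $G\mapsto G(-z)$ and $G\mapsto z^nG(1/z)$ preserve admissibility, so
we may assume $z_n\in\overline\Omega$. By the claim there are $\alpha_n\to1$ with
$|G(\alpha_nz_n)|\gtrsim e^{nu(z_n)}$. The polynomial $G(\alpha_nz)$ is
admissible, since $u-\ln\max(1,|z|)$ is continuous on the Riemann sphere.

2. Fix $0<r<1$. As $G(r)=\max_{|z|\le r}|G(z)|$, the claim gives
$G_jr^j\gtrsim e^{nu(r)}$ for some $j$. Then $G_j\gtrsim\lambda_j$. Also
$j/n\to p(r)$, by \eqref{eq:coeff} and because $\beta\ln r-I(\beta)$ attains its
maximum $u(r)$ only at $\beta=p(r)$. A diagonal argument covers the endpoints, so
for every $\beta\in[0,\delta]$ there is $j=\beta n+o(n)$ with
$G_j\gtrsim e^{-nI(\beta)}$.

Adding a $\nu$-random word takes weight $j$ to weight $k$ with probability
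$e^{-o(n)}$, provided $k/n$ tends to a point of $[\beta,1-\beta]$. Indeed, this
can be done by flipping asymptotically equal fractions of the zeros and of the
ones. Given a sequence with $k/n\to\beta'$, take
$\beta=\min(\beta',1-\beta',\delta)$, so that $I(\beta)=I(\beta')$. This gives
the first bound, uniformly in $k$ by compactness. The second follows in the same
way from $\wt G$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:envelope}]
1. Take $Q$ with $t=d-1$. By Parseval's identity,
$\sum_xf(x)(d-1-|x|)Q(x)\ge0$, and hence
\begin{equation}\label{eq:fQ}
 \sum fQ\le d\,Q(0)f(0).
\end{equation}
Since $|\wt\nu|\le1$ and $f,\wt f,Q,\wt Q\ge0$, Parseval's identity also gives
\[
 \sum fQ^\nu\le\sum fQ\lesssim e^{-cn}f(0),\qquad
 \sum\wt f\,(\wt Q)^\nu\le2^n\sum fQ\lesssim e^{\wt cn}f(0).
\]
Keep only the words of weight $k$ on the left, and apply lemma \ref{lem:extremal}.

2. Take the kernel $Q$ for $\delta'$, with $t=\delta'n-1$, and let
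$g=(\delta'n-|x|)Q$. Then $\wt g\ge\wt Q\ge0$ and $\wt g(0)\ge1$. So
\[
 2^{-n}\sum f\le\sum fg\le nQ(0)f(0)+n\sum_{d\le k\le\delta'n}\E_{|x|=k}f(x).
\]
Multiply by $e^{cn}$ and use $\J(\delta')<\J(\delta)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:product}]
Let $\tau_i=2^{1-R_i}-1$. We first show that for any $R_i\in(0,1)$ and any $f$
with $f,\wt f\ge0$,
\begin{equation}\label{eq:elementary}
 \Big|\sum_xf(x)\prod_ig_i(x_i)\Big|\le
 \Big(\sum_xf(x)\prod_i\tau_i^{x_i}\Big)\prod_iN_{R_i}(g_i).
\end{equation}
The sum on the left equals $\sum_y\wt f(y)\prod_i\widehat g_i(y_i)$. So its
modulus does not decrease if we replace every $\widehat g_i$ by $|\widehat g_i|$,
and then every resulting $g_i$ by $|g_i|$. This turns $g_i$ into
$\|\widehat g_i\|_1\cdot(1,t_i)$, where
$1+t_i=2\|\widehat g_i\|_\infty/\|\widehat g_i\|_1$. If $t_i\le\tau_i$, raise it
to $\tau_i$, using $f\ge0$. If $t_i>\tau_i$, the transform of $(1,t_i)$ is at most
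$\frac{1+t_i}{1+\tau_i}$ times that of $(1,\tau_i)$, and we use $\wt f\ge0$. This
proves \eqref{eq:elementary}.

For $\tau=e^c-1$ and $g(x)=e^{-cn}\tau^{|x|}$, both $G$ and $\wt G$ have
non-negative coefficients with sum $1$. By \eqref{eq:coeff} and lemma
\ref{lem:extremal}, $\tau^{|x|}\lesssim e^{cn}Q^\nu(x)$ for all $x$.

Apply this in each block, with its own constant $c_j$ and a kernel $Q_j$ whose
threshold is $\delta_jn_j+o(n)$. Choose the thresholds to add up to $d-1$. Then
$Q=\bigotimes_jQ_j$ satisfies the sign conditions of fact \ref{fact:kernel} with
$t=d-1$, so \eqref{eq:fQ} holds for it. Smoothing does not increase $\sum fQ$, as
before. Therefore
\[
 \sum_xf(x)\prod_i\tau_i^{x_i}\lesssim e^{\sum_jc_jn_j}\,d\,Q(0)f(0)\lesssim f(0).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:oscillation}]
For a sequence of functions $h=h_n$ of a complex variable, put
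\[
 [h](z)\coloneqq\limsup_{n\to\infty,\ z'\to z}\tfrac1n\ln|h_n(z')| .
\]
This function is upper semicontinuous. We have $[h+h']\le\max([h],[h'])$, with
equality where $[h]\ne[h']$. If the $h_n$ are holomorphic and locally at most
exponential in $n$, then $[h]$ is subharmonic or $-\infty$, being the decreasing
limit of the regularized suprema of the tails of $\frac1n\ln|h_n|$.

Call $z_0$ a \emph{regular point} of a function $\psi$ if $\max(\psi,m)$ is
subharmonic near $z_0$ for some constant $m<\psi(z_0)$. If $\psi$ plus a harmonic
function has a local maximum at a regular point, then this sum is constant near
that point.

\medskip\noindent\textbf{Step 1: an auxiliary function.}
For $G$ of degree at most $n$ let
\[
 L(G)=\sum_k\varphi_kG_k=\sum_k\wt\varphi_k\wt G_k,
\]
where the equality is Parseval's identity. Define
\begin{gather*}
 P_G(z)=\sum_k\varphi_k\sum_{j>k}G_jz^{j-k-1},\qquad
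 \wt P_G(w)=\sum_k\wt\varphi_k\sum_{j>k}\wt G_jw^{j-k-1},\\
 \Psi^G(z)=P_G(z)+\tfrac12(1+w)^2\wt P_G(w)+\tfrac12(1+w)L(G).
\end{gather*}
Let $\Psi=\Psi^{\mathbf 1}$, where $\mathbf1$ is the constant polynomial. It is
holomorphic on $\C\setminus\{-1\}$. We claim that $\Psi^G=G\Psi$.

Indeed, $P_G(z)=L(D)$ for $D(z')=(G(z')-G(z))/(z'-z)$, and
\[
 \wt D(w')=-\frac{(1+w)(1+w')}2\cdot
 \frac{\wt G(w')-G(z)\wt{\mathbf1}(w')}{w'-w}.
\]
The last numerator vanishes at $w'=w$. Write $1+w'=(1+w)+(w'-w)$ and compute
$L(D)$ from $\wt D$. The result is
\[
 P_G(z)=-\tfrac12(1+w)^2\big(\wt P_G(w)-G(z)\wt P_{\mathbf1}(w)\big)
 -\tfrac12(1+w)\big(L(G)-G(z)L(\mathbf1)\big),
\]
which is the claim.

Now put
\begin{gather*}
 T_k(z)=\varphi_kz^{-k-1},\qquad
 \wt T_k(z)=\frac{(1+w)^2e^{cn}}{2(1+z)^n}\,\wt\varphi_kw^{-k-1},\\
 \Psi_{a,b}=\Psi-\sum_{k<a}T_k-\sum_{k<b}\wt T_k .
\end{gather*}
Let $k(r)$ be the least index maximizing $\lambda_kr^k$, and define $\wt k(r)$
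from $\wt\lambda_k$ in the same way. Note that $k(r)\le d$ for $r\le1$, and
$k(r)\ge n-d$ for $r>1$. Let
\[
 \Psi^*(z)\coloneqq\Psi_{k(|z|),\,\wt k(|w|)}(z).
\]
The product $G\Psi_{a,b}$ is obtained from $\Psi^G$ by replacing $\sum_{j>k}$
with $-\sum_{j\le k}$, for $k<a$ in $P_G$ and for $k<b$ in $\wt P_G$. The
sequence $\lambda_jr^j$ is unimodal with mode $k(r)$. So for $a=k(|z|)$, each
pair $(j,k)$ that occurs has $\lambda_j|z|^j\le\lambda_k|z|^k$, and similarly on
the Fourier side. By (ii) and \eqref{eq:coeff}, $|G\Psi^*|\lesssim1$ for every
admissible $G$. Lemma \ref{lem:extremal} yields
\begin{equation}\label{eq:psi}
 \psi\coloneqq[\Psi^*]+u\le0\qquad\text{on }\C\setminus\{0,\pm1\}.
\end{equation}

The function $\Psi^*$ is not holomorphic, because its two indices depend on $z$.
We estimate the error made by freezing an index at its value at a point $z_0$.
For $k$ between $k(r)$ and $k(r')$, unimodality gives
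$\lambda_kr^k\gtrsim e^{nu(r')-n|\ln(r/r')|}$. Since
$|T_k|\lesssim|z|^{-k}/\lambda_k$, and similarly for $\wt T_k$, the errors
$\mathcal E$ and $\wt{\mathcal E}$ from the first and the second index satisfy
\begin{equation}\label{eq:freeze}
 [\mathcal E](z_0)+u(z_0)\le u(z_0)-u(|z_0|),\qquad
 [\wt{\mathcal E}](z_0)+u(z_0)\le\wt u(w_0)-\wt u(|w_0|).
\end{equation}
Both right-hand sides are negative in $\Omega_+$, by proposition
\ref{prop:potential}(b). So every zero of $\psi$ in $\Omega_+$ is a regular
point, and the zero set is open and closed in $\Omega_+$. Hence either $\psi<0$
on $\Omega_+$, or $\psi=0$ on $\Omega_+$.

\medskip\noindent\textbf{Step 2: $\psi=0$ on $\Omega_+$.}
Suppose that $\psi<0$ there. We shall contradict (iii). Write $z=e^s$ with $s$
small. The function $U(e^s)$ is real for real $s$ and imaginary for imaginary
$s$, so it equals $\delta s+O(s^3)$. Therefore
\begin{equation}\label{eq:cubic}
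 u=\delta\re s+O(|s|^2|\re s|)\ \text{ if }\re s\le0,\qquad
 u\ge\tfrac12\re s\ \text{ if }\re s\ge0,
\end{equation}
where the second estimate follows from the first by proposition
\ref{prop:potential}(a).

Let $\Theta(z)=\Psi_{d,\,\wt k(|w|)}(z)$ and $\vartheta=[\Theta]+\delta\re s$. For
$|z|\le1$ and large $n$ we have $1\le k(|z|)\le d$, so $\Theta=\Psi^*$ by (i). For
$|z|>1$, unimodality gives $|T_k|\lesssim|z|^{-n/2}$ when $n/2<k\le k(|z|)$. With
\eqref{eq:psi} and \eqref{eq:cubic}, this shows that for $|z|>1$ near $1$,
\begin{equation}\label{eq:outside}
 |\Theta(z)-z^{-d-1}\Phi(z)|\lesssim|z|^{-n/2},\qquad\text{where}\quad
 \Phi(z)\coloneqq\sum_{d\le k\le n/2}\varphi_kz^{d-k}.
\end{equation}
We have $|\Phi|\lesssim1$ on $|z|\ge1$. Hence $\vartheta\le0$ for small $s\ne0$
with $\re s\ge0$.

Consider the sector $\Sigma=\{0<|s|<s_0,\ \pi/2<\arg s<7\pi/8\}$. We have
$\wt U'(0)=1-2\delta$ and $w=-s/2+O(s^3)$. So if $s_0$ is small, there is $c_1>0$
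with
\[
 \wt u(|w|)-\wt u(w)=(1-2\delta)(|w|-\re w)+O(|w|^2)\ge c_1|s|
 \qquad\text{on }\overline\Sigma .
\]
Only the second index varies in $\Theta$. By \eqref{eq:freeze}, every point of
$\Sigma$ with $\psi>-c_1|s|$ is regular for $\psi$. Likewise, every zero of
$\vartheta$ on the edge $\arg s=\pi/2$ is regular for $\vartheta$.

Let $\omega$ be the harmonic measure in $\Sigma$ of the middle third of its
circular boundary. The power $8/3$ maps $\Sigma$ onto a half-disc. So
$\omega\le C|s|$ on $\Sigma$, and $\omega\ge c_2|s|^{5/3}|\re s|$ when $|s|$ is
small and $\arg s\le5\pi/8$, for some $C,c_2>0$. Choose $0<\eta<c_1/C$ such that
$\psi\le-\eta$ on the closed middle third. Then $\psi+\eta\omega$ has non-positive
upper limits on $\partial\Sigma$. A positive maximum could be attained only at
regular points, which would make the function constant. So $\psi\le-\eta\omega$.
By \eqref{eq:cubic}, for small $s\in\Sigma$ with $\arg s\le5\pi/8$,
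\[
 \vartheta=\psi-u+\delta\re s\le
 \big(-\eta c_2|s|^{5/3}+O(|s|^2)\big)|\re s|<0 .
\]

Fix a small $\theta_1>0$. Near $s=i\theta_1$ we have $\vartheta\le0$, with strict
inequality for $\re s<0$. So $i\theta_1$ cannot be a regular zero of $\vartheta$,
and therefore $\vartheta(i\theta_1)<0$. By semicontinuity and \eqref{eq:outside},
$\Phi$ is exponentially small on some closed disc in $1<|z|<2$. Now $\Phi$ is
holomorphic on $|z|>1$, including $\infty$, and $|\Phi|\lesssim1$ there. By the
two-constants theorem, $|\Phi|\le e^{-\gamma n}$ on $|z|=2$ for some $\gamma>0$.
Hence $|\varphi_k|\le2^{k-d}e^{-\gamma n}$ for $d\le k\le n/2$, contrary to (iii).

\medskip\noindent\textbf{Step 3: the oscillation.}
Let $\delta\ge\delta_\pi$. Put $z_0=e^{i\theta}$, $\beta=p(z_0)$ and
$\rho=\beta/(1-\beta)$. By proposition \ref{prop:potential}(c,d), $\rho<1$ and
$\rho\to1$ as $\theta\uparrow\theta_*$. Take $\theta$ so close to $\theta_*$ that
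$\beta>\delta$ and $1+\rho>2^{H(\delta)}$. Since $\bar f$ is also critical, it is
enough to derive a contradiction from the assumption
\[
 [W_f](\rho/z_0)<\ln(1+\rho).
\]

Let $W^\circ$ be the part of $W_f$ with $d\le k\le n-d$. As $\wt u$ increases on
$(0,1)$, the function $u(r)-\ln(1+r)$ decreases there, that is,
$p(r)\le r/(1+r)$. So the derivative of $H\ln2+I$ at $p(r)$, which is
$\ln\frac{r(1-p(r))}{p(r)}$, is non-negative. Hence
$\binom nk/\lambda_k\le2^{nH(\delta)}$ for $k<d$, and by symmetry for $k>n-d$. It
follows that also $[W^\circ](\rho/z_0)<\ln(1+\rho)$.

For $0<\alpha<1$ let
\[
 \pi_k(\alpha)=\Pr[\mathrm{Bin}(n+1,\alpha)>k]
 =(n+1)\binom nk\int_0^{\alpha/(1-\alpha)}\frac{t^k\,dt}{(1+t)^{n+2}} .
\]
With $b=\wt k(|w_0|)$, define the holomorphic functions
\[
 Y_\alpha=\Psi_{d,b}-\sum_{k=d}^{n-d}\pi_k(\alpha)T_k .
\]
Choose $\delta<\beta_1<\beta<\beta_2<1/2$ close to $\beta$. Then
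\[
 Y_{\beta_1}(z)-Y_{\beta_2}(z)=\frac{n+1}z
 \int_{\beta_1/(1-\beta_1)}^{\beta_2/(1-\beta_2)}
 \frac{W^\circ(t/z)\,dt}{(1+t)^{n+2}}
\]
has modulus at most $e^{-\gamma n}$ near $z_0$, for some $\gamma>0$ and large $n$.
By \eqref{eq:freeze} the same holds for the error from freezing $b$, because
$u(z_0)=0$ and $w_0$ is a non-real point of the open unit disc.

Let $\sigma=\ln|z|$. The continuation of $U$ satisfies
$\re U=(\beta+o(1))\sigma$ as $z\to z_0$. We compare $[Y_{\beta_1}]$ with $-\re U$
on the two sides of the circle, near $z_0$.
\begin{itemize}
\item Let $\sigma<0$. Apart from the freezing error, $Y_{\beta_1}$ differs from
$\Psi^*$ by the terms $T_k$ with $k(|z|)\le k<d$, which are
$\lesssim|z|^{-d}$, and by the terms $\pi_k(\beta_1)T_k$. By Hoeffding's
inequality the latter are $\lesssim e^{n(\beta_1|\sigma|+\sigma^2/8)}$. All these
exponents are smaller than $-\re U$, which equals $[\Psi^*]$ by step 2. So
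$[Y_{\beta_1}]=-\re U$.

\item Let $\sigma>0$. Here $u\ge\sigma/2$, since $\beta<1/2$. Apart from the
freezing error, $Y_{\beta_2}$ differs from $\Psi^*$ by terms $T_k$ with
$n-d\le k\le k(|z|)$, which are $\lesssim|z|^{-n/2}$, and by the terms
$(1-\pi_k(\beta_2))T_k$. Using Hoeffding's inequality again,
\[
 [Y_{\beta_1}]\le\max\{-\gamma,\ -\sigma/2,\ -\beta_2\sigma+\sigma^2/8\}<-\re U .
\]
\end{itemize}
So in a small disc about $z_0$, the subharmonic function $[Y_{\beta_1}]+\re U$
vanishes for $\sigma<0$ and is negative for $\sigma>0$. This contradicts the
maximum principle.

Step 3 did not use (i). Dividing $\Psi_{a,b}$ by $(1+w)^2e^{cn}/(2(1+z)^n)$ turns
$\wt T_k$ into $\wt\varphi_kw^{-k-1}$, and the bound $e^{-nu(z)}$ into
$e^{-n\wt u(w)}$. So for $\delta\le\delta_\pi$ the same argument in the variable
$w$, with $\wt\delta$ in place of $\delta$ and with the first index frozen, proves
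the statement about $\wt W_f$.
\end{proof}

For $F$ feasible for $\DelPar(n,d,2)$, write $h=F(0,\cdot)$ and
$F^\flat(x,a)=\sum_{x'}F(x,x')\chi_a(x')$. The function $F$ is symmetric in its
two rows, and the partial Fourier constraints give
\begin{equation}\label{eq:slices}
 F(\cdot,a)\in\D,\qquad F^\flat(\cdot,a)\in\D\qquad\text{for every }a\in\cube n .
\end{equation}
The values of these functions at $0$ are $h(a)$ and $\wt h(a)$. In particular,
$h\in\D$ and $h(0)=1$.

\begin{proof}[Proof of proposition \ref{prop:tworows}]
Let $\mathcal W$ stand for $W$ if $\delta\ge\delta_\pi$, and for $\wt W$
otherwise. Take $\theta$ with $\rho>r_0$. For $d\le j\le n/2$ let
$f_j=e^{cn}\,\E_{|x_1|=j}F(x_1,\cdot)\in\D$. By proposition
\ref{prop:envelope} for $h$, we have $f_j(0)\lesssim1$. The second item of that
proposition, applied to $\sum_aF(\cdot,a)$, gives
\[
 1\lesssim2^{-2Rn}\sum F\le e^{-\gamma n}2^{-Rn}\sum h
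 +n\sum_{d\le j\le\delta'n}2^{-Rn}\sum f_j .
\]
The first term on the right is exponentially small. Letting $\delta'\to\delta$
slowly, we find $j=\delta n+o(n)$ with $\sum f_j\gtrsim2^{Rn}$. So $f_j$ is
critical, and proposition \ref{prop:oscillation} gives $\xi_2\to\rho e^{i\theta}$
with $|\mathcal W_{f_j}(\xi_2)|\gtrsim(1+\rho)^n$.

Now let $f(x_1)=(1+\rho)^{-n}\,\mathcal W_{F(x_1,\cdot)}(\xi_2)$. It satisfies
(i). By \eqref{eq:W} and \eqref{eq:slices}, $|f|\lesssim h$ and
$|\wt f|\lesssim\wt h$ pointwise, so it satisfies (ii). Its coefficient
$\varphi_j$ is $(1+\rho)^{-n}\mathcal W_{f_j}(\xi_2)$, so it satisfies (iii). A
second application of proposition \ref{prop:oscillation} gives $\xi_1$ with
$|\mathcal W_f(\xi_1)|\gtrsim(1+\rho)^n$, which is the assertion.
\end{proof}

For $F$ at level $\ell$, let $S_j$ be the sum of $F$ over the matrices whose last
$\ell-j$ rows vanish. Thus $S_0=1$ and $S_\ell=\sum F$.

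\begin{proof}[Proof of theorem \ref{thm:two}]
By duality it suffices to bound the primal optimum. We first reduce to $\ell=2$.
For $2\le j\le\ell$, the function
\[
 (x,x')\mapsto S_{j-2}^{-1}\sum_{x_1,\dots,x_{j-2}}
 F(x_1,\dots,x_{j-2},x,x',0,\dots,0)
\]
is feasible for $\DelPar(n,d,2)$. Indeed, summing over a row evaluates the
transform in that row at $0$, and setting a row to $0$ averages that transform.
Hence $S_j/S_{j-2}\le\DelPar(n,d,2)$. Since also $S_1\le\Del(n,d)$, the case
$\ell=2$ implies the theorem with a smaller $\gamma$.

Suppose that the case $\ell=2$ fails. Then along a subsequence there are feasible
$F$ with $\sum F\gtrsim2^{2Rn}$, and proposition \ref{prop:tworows} applies. Let
$g_i$ be as in \eqref{eq:change}.

\medskip\noindent\textbf{Case 1: $\delta=\delta_\pi$.}
Here $R=1/2$ and $\theta_*=\pi/2$. Fix $\theta$ slightly below $\pi/2$. Let
$\xi=\rho e^{i\theta}$ and $\beta=|1-\xi^2|/2$. As $\xi^2$ is close to $-1$, we
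have $N_R(1,\xi^2)=2^R\beta$, and also $N_R(\xi,\xi)=2^R\rho$. Apply proposition
\ref{prop:product} to each $F(\cdot,a)$ and then to $h$. Since $\beta$ and $\rho$
are close to $1$, the left side of \eqref{eq:primalosc} is
\[
 \lesssim2^{Rn}\sum_ah(a)\beta^{n-|a|}\rho^{|a|}
 \lesssim2^{2Rn}\Big(\frac{\beta+\rho}2\Big)^n .
\]
But $\theta<\pi/2$ implies $\beta<(1+\rho^2)/2$, so
$(\beta+\rho)/2<(1+\rho)^2/4$. This contradicts \eqref{eq:primalosc}.

\medskip
In the remaining cases $\kappa<1$. Letting $\theta\uparrow\theta_*$ along a
diagonal subsequence, we may assume that $\xi_1,\xi_2\to e^{i\theta_*}$, and that
\eqref{eq:primalosc} or \eqref{eq:dualosc} holds with $\rho=1$. Then
$|\widehat g_i|\to(\kappa',\kappa)$ where $a_i=0$, and $|\widehat g_i|\to(1,0)$
where $a_i=1$.

\medskip\noindent\textbf{Case 2: $\delta_\pi/2<\delta<\delta_\pi$.}
The transform $\wt F$ is $\mathrm{GL}_2$-invariant as well. So the sum in
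\eqref{eq:dualosc} is $\sum_a\Gamma_a$, where
\[
 \Gamma_a=\sum_y\wt F(y,a)\prod_ig_i(y_i)
 =2^n\sum_xF^\flat(x,a)\prod_i\widehat g_i(x_i).
\]
The first expression shows that $|\Gamma_a|\lesssim2^n\wt h(a)$. For small $|t|$,
proposition \ref{prop:product} gives
\[
 \sum_a\wt h(a)(1+t)^{n-|a|}(1-t)^{|a|}=2^n\sum_xh(x)t^{|x|}\lesssim2^n .
\]
By Markov's inequality, for each $\eta>0$ the words with
$\big||a|-n/2\big|\ge\eta n$ carry an exponentially small fraction of
$\sum\wt h=2^n$. So \eqref{eq:dualosc} yields $a$ with $|a|=n/2+o(n)$ and
$|\Gamma_a|\gtrsim2^n\wt h(a)>0$.

Choose $\delta_1\in(\delta_\pi,2\delta)$ for the block $\{i:a_i=0\}$, and
$\delta_2=2\delta-\delta_1$ for the block $\{i:a_i=1\}$. Take absolute values in
the second expression for $\Gamma_a$ and apply proposition \ref{prop:product}. As
$N_{\J(\delta_2)}(1,0)=1$,
\[
 |\Gamma_a|\lesssim2^n\wt h(a)\,
 \max\big\{\kappa,\ \kappa',\ 2^{\J(\delta_1)-1}(\kappa+\kappa')\big\}^{n/2}.
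\]
The maximum is less than $1$, because $\J(\delta_1)<1/2$ and
$\kappa+\kappa'\le\sqrt2$. This is a contradiction.

\medskip\noindent\textbf{Case 3: $\delta_\pi<\delta\le0.28$.}
The sum in \eqref{eq:primalosc} is $\sum_a\Gamma_a$ with
$\Gamma_a=\sum_xF(x,a)\prod_ig_i(x_i)$. We have $|\Gamma_a|\lesssim2^{Rn}h(a)$,
and $\sum_ah(a)(1+t)^{n-|a|}(1-t)^{|a|}\lesssim2^{Rn}$ for small $|t|$. As in
case 2, there is $a$ with $|a|=n/2+o(n)$ and $|\Gamma_a|\gtrsim2^{Rn}h(a)>0$.
Proposition \ref{prop:product} with the same two blocks gives a contradiction,
provided that
\begin{equation}\label{eq:criterion}
 \log_2\max\big\{\kappa+\kappa',\ 2^{\J(\delta_1)}\max(\kappa,\kappa')\big\}
 +\J(2\delta-\delta_1)<2\J(\delta)
\end{equation}
for some $\delta_1$ such that $\delta_1$ and $2\delta-\delta_1$ lie in $(0,1/2)$.

It remains to check \eqref{eq:criterion}. By convexity,
\[
 \J(\delta)\ge\J_0(\delta)\coloneqq\frac12-\frac{\pi}{2\ln2}(\delta-\delta_\pi).
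\]
The function $\delta_-$ decreases with $\kappa$, and takes the following rounded
values.
\[
\begin{array}{c|ccc}
 \kappa^2&\eK&\eE&\delta_-\\\hline
 0.9&2.57809&1.10477&0.2158\\
 0.8&2.25721&1.17849&0.2413\\
 0.5&1.85407&1.35064&0.3093
\end{array}
\]
If $0.9\le\kappa^2<1$, take $\delta_1=\delta$. Then \eqref{eq:criterion} reduces
to $\kappa+\kappa'<2^{\J(\delta)}$, and indeed
$\kappa+\kappa'<1.27<2^{0.42}<2^{\J(\delta)}$.

If $0.8\le\kappa^2\le0.9$, take $\delta_1=\delta_\pi$. The maximum in
\eqref{eq:criterion} is then at most $3/\sqrt5$. If $0.5\le\kappa^2\le0.8$, take
$\delta_1=1/8$. Convexity on $(0,\delta_\pi]$ gives $\J(1/8)<0.657$, so the
maximum is at most $\sqrt2$. In these two ranges
$\J(2\delta-\delta_1)-2\J_0(\delta)$ is convex in $\delta$, so only the endpoints
need to be checked. There we bound $\J(2\delta-\delta_1)$ by the first MRRW bound.
\[
\begin{array}{cc|ccc}
 \delta_1&\delta&\log_2\max\{\cdots\}\le&\J(2\delta-\delta_1)\le&2\J_0(\delta)\ge\\\hline
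 \delta_\pi&0.215&0.43&0.36&0.84\\
 \delta_\pi&0.242&0.43&0.26&0.72\\
 1/8&0.241&0.50&0.16&0.73\\
 1/8&0.280&0.50&0.04&0.55
\end{array}
\]
In each row the last entry exceeds the sum of the two before it.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:smooth}]
Write $Z=Z_t(V)$. For $G:\mathbb F_2\to\R_{\ge0}$ let
$M(G)=\max\{\E G,\ \max G/(1+t)\}$. Inequality \eqref{eq:elementary}, for the
uniform distribution on $V$ and $2^{R_i}=1+t$, reads
$\E_{x\in V}\prod_iG_i(x_i)\le Z\prod_iM(G_i)$. For $G:\cube q\to\R_{\ge0}$ let
$M_q(G)$ be obtained by applying $M$ to the variables one at a time, from last to
first. If $X\in V^q$ is a uniform matrix with columns $b_1,\dots,b_n$, induction
gives
\begin{equation}\label{eq:iterated}
 \E_X\prod_iG_i(b_i)\le Z^q\prod_iM_q(G_i).
\end{equation}
The functional $M_q$ is monotone and continuous. It equals the mean on functions
close to the constant $1$, and it equals $(1+t)^{-q}$ on the indicator of a
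point. Fix $q$ with $(1+t)^{-q}<t/2$.

For binary strings $b$ of length at most $q$ we define functions
$g_b:\mathbb F_2\to\C$ with $\E|g_b|=1$, and weights $\mu(b)$. Start with
$g_\emptyset=\frac2{1+|\xi|}(1,\xi)$ and $\mu(\emptyset)=1$. For
$e\in\mathbb F_2$ put
\[
 m_b(e)=\E_x|g_b(x)g_b(x+e)|,\qquad
 g_{be}(x)=\frac{g_b(x)\overline{g_b(x+e)}}{m_b(e)},\qquad
 \mu(be)=\mu(b)m_b(e).
\]
Each $m_b$ has mean $1$, and so does $\mu$ on $\cube q$. As $|\xi|\to1$, all of
$|g_b|$, $m_b$ and $\mu$ tend to $1$, uniformly in $\arg\xi$. Take $\rho_0$ close
enough to $1$ that $M(m_b)=1$ for all $b$.

For $X\in V^j$ with columns $b_i$ let
$\Gamma(X)=\E_{x\in V}\prod_ig_{b_i}(x_i)$. Since $V$ is a subspace,
\[
 |\Gamma(X)|^2=\E_{a\in V}\Big(\prod_im_{b_i}(a_i)\Big)\Gamma(X,a),
 \qquad\E_{a\in V}\prod_im_{b_i}(a_i)\le Z .
\]
Let $\Lambda_j=\E_{X\in V^j}\big(\prod_i\mu(b_i)\big)|\Gamma(X)|^{2^{q-j}}$.
H\"older's inequality gives $\Lambda_j\le Z^{2^{q-j-1}-1}\Lambda_{j+1}$, and hence
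\begin{equation}\label{eq:holder}
 |\Gamma(\emptyset)|^{2^q}=\Lambda_0\le Z^{2^q-1-q}\Lambda_q .
\end{equation}

To bound $\Lambda_q$, expand
$\Gamma(X)=\sum_{y\in V^\perp}\prod_i\widehat g_{b_i}(y_i)$ and put
$G_e(b)=\mu(b)|\widehat g_b(e)|$ for $e=0,1$. By \eqref{eq:iterated},
\[
 \Lambda_q\le Z^q\sum_{y\in V^\perp}M_q(G_0)^{n-|y|}M_q(G_1)^{|y|}.
\]
If $b\in\cube q$ contains a zero, then $g_b$ is positive. So $\widehat g_b(0)=1$,
and $\widehat g_b(1)\to0$ as $|\xi|\to1$. For the all-ones string,
$g_b=(e^{-i\phi},e^{i\phi})$ with $\phi=2^{q-1}\arg\xi$, so
$|\widehat g_b|=(|\cos\phi|,|\sin\phi|)$. By the choice of $q$, we have
$M_q(G_1)\le t/2$ if $\rho_0$ is close enough to $1$.

By assumption, $|\cos\phi|\le1-\eta$ for $\xi$ near $\rho e^{i\theta}$, where
$\eta>0$ may be taken as small as we like. So $G_0$ is at most the function
obtained from $\mu$ by multiplying its value at the all-ones string by $1-\eta$.
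That function is close to $1$ and has mean less than $1$. Thus
$M_q(G_0)\le\alpha$ for a constant $\alpha\in(1/2,1)$, and
$\Lambda_q\le Z^{q+1}\alpha^n$. By \eqref{eq:holder},
$|\Gamma(\emptyset)|\le\alpha^{n/2^q}Z$, as required.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:linear}]
Suppose not. Then along a subsequence there are $\ell\ge\ve n$ and feasible $F$
with $S_\ell^{1/\ell}\gtrsim2^{Rn}$. By averaging we may assume that $F$, and
hence $\wt F$, is $\mathrm{GL}_\ell$-invariant. Let
\[
 h_j(x)=S_{j-1}^{-1}\sum_{x_1,\dots,x_{j-1}}F(x_1,\dots,x_{j-1},x,0,\dots,0).
\]
Its transform is a positive multiple of
\[
 y\mapsto\sum_{y_{j+1},\dots,y_\ell}\wt F(0,\dots,0,y,y_{j+1},\dots,y_\ell).
\]
So $h_j\in\D$, $h_j(0)=1$ and $\sum h_j=S_j/S_{j-1}$. These ratios are at most
$\Del(n,d)$ and their product is $S_\ell$. Hence $\sum h_j\gtrsim2^{Rn}$ for some
$j\in[\ell/3,2\ell/3]$, and this $h_j$ is critical.

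Define a probability distribution by $\mu=h_j/\sum h_j$ if $\delta>\delta_\pi$,
and by $\mu=2^{-n}\wt h_j$ if $\delta\le\delta_\pi$. In both cases,
\eqref{eq:W} and proposition \ref{prop:oscillation} give
\begin{equation}\label{eq:mu}
 \E_\mu\,r^{|x|}\lesssim\Big(\frac{1+r}2\Big)^n\quad(r_0\le r\le1),\qquad
 \big|\E_\mu\,\xi^{|x|}\big|\gtrsim\Big(\frac{1+\rho}2\Big)^n .
\end{equation}
The second estimate holds for each $\theta<\theta_*$ close to $\theta_*$, along a
subsequence, with $\xi\to\rho e^{i\theta}$.

The formulas for $h_j$ and its transform show that $\mu$ is the law of one row of
a random matrix with $m\ge\ve n/3$ rows, whose distribution is
$\mathrm{GL}_m$-invariant. Let $V$ be its row span. Every nonzero combination of
the rows has law $\mu$, so for any function $g$,
\begin{equation}\label{eq:span}
 \E_V\,\E_{x\in V}\,g(x)=(1-2^{-m})\,\E_\mu g+2^{-m}g(0).
\end{equation}
Fix $t>0$ with $1+t<2^{\ve/3}$ and $r\coloneqq(1-t)/(1+t)>r_0$. Then
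\eqref{eq:mu} and \eqref{eq:span} give $\E_VZ_t(V)\lesssim1$.

Take $q$ and $\rho_0$ from proposition \ref{prop:smooth}. Choose $\theta$ with
$2^{q-1}\theta\notin\pi\mathbb Z$, so close to $\theta_*$ that
$\rho>\max(\rho_0,r)$. Proposition \ref{prop:smooth} and \eqref{eq:span} give
\[
 \big|\E_\mu\,\xi^{|x|}\big|\lesssim
 e^{-\gamma n}\Big(\frac{1+\rho}2\Big)^n+2^{-\ve n/3}.
\]
Since $(1+\rho)/2>1/(1+t)>2^{-\ve/3}$, this contradicts \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:objective}]
1. Let $f$ be optimal for $\Del(n,d)$. For $0\ne v\in\cube\ell$, let $F_v$ equal
$f(x)$ at the matrices $vx^\top$, and $0$ elsewhere. Then
$\wt F_v(Y)=\wt f(v^\top Y)\ge0$, so $F_v$ is feasible. Its objective value is at
least $\sum f/(2^\ell-1)$.

2. The objective is $\mathrm{GL}_\ell$-invariant, and for invariant $F$ it equals
$S_1=\sum h_1$. If the claim fails, then $h_1$ is critical along a subsequence.
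The distribution $\mu=2^{-n}\wt h_1$ is the law of the first row of an
$\ell\times n$ matrix drawn from $2^{-\ell n}\wt F$. As $\delta\le\delta_\pi$, the
proof of theorem \ref{thm:linear} applies from \eqref{eq:mu} on, with $j=1$ and
$m=\ell$.
\end{proof}

\end{document}
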